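# Learning Stable Matchings with Linear Preferences: Optimal Regret and the Price of Adaptive Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform must learn stable matchings with transfers from noisy feedback. There are $N$ agents, at most $M$ pairs can be formed in each of $T$ rounds, and each agent's utility is linear in $d$ known features of its partner. The best known regret bound is linear in $d$. We show that when arrivals do not react to the past, the optimal regret is $\tilde\Theta(\sqrt{dNMT})$. It is attained by **LayerMatch**, which solves $O(\log T)$ assignment problems per round.

We also show that the condition on arrivals is necessary. If agents may leave in response to past feedback, the features can be worthless: for $M=1$ and $N$ up to about $d^{5/4}$, ignoring them is optimal up to logarithms. The same construction gives a $\tilde\Omega(d^{5/8}\sqrt T)$ lower bound for linear bandits whose arms are offered adaptively from a fixed, known catalog of at most $d^{5/4}$ vectors.

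## 1 Introduction

Ride-hailing, freelancing and rental platforms decide who is matched with whom and who pays what. An outcome is stable if no agent would rather stay alone and no two agents would rather deal with each other (Shapley and Shubik, 1971). Since preferences are unknown at first, the platform has to learn them from the matches it makes. Jagadeesan et al. (2021) formalized this problem, with a loss called Subset Instability. For linear preferences they proved regret $\tilde O(d\sqrt{NnT})$, where $n\ge 2M$ bounds the number of agents present in a round. Their lower bound concerns unstructured preferences, and the optimal dependence on $d$ has remained unknown.

Removing a factor $\sqrt d$ raises two difficulties. First, narrow confidence intervals need samples whose locations are independent of their noise. The usual way to obtain such samples eliminates actions from an explicit list, and there are exponentially many matchings. Second, high welfare is not enough. Even while it explores, the platform must set transfers that nearly rule out every blocking pair.

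We handle both with a short sequence of maximum weight matchings. Each combines the estimates from one layer of data with the confidence widths of the next, and the transfers come from the dual of one further assignment problem. The method needs arrivals that do not react to the feedback. It is then natural to ask whether a better method could do without this condition, since the agents and their features are fixed and known. We prove that none can.

**Major Contributions.**

- **The optimal rate for oblivious arrivals.** LayerMatch runs in polynomial time and has regret $\tilde O(\sqrt{dNMT})$ (Theorem 1). Every policy has regret $\Omega(\sqrt{dNMT})$ (Theorem 2). Oblivious arrivals include static markets and i.i.d. arrivals.
- **A polynomial price for adaptive arrivals.** For $M=1$ and $d\le N\le d^{5/4}$, the minimax regret with adaptive arrivals is $\tilde\Theta(N\sqrt T)$, the rate without features (Theorem 3 and Corollary 1). To our knowledge, this is the first regret lower bound polynomially above $\sqrt{dT}$ for a stochastic linear bandit with a known catalog of polynomial size.

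## 2 Related Work

Table 1 lists the closest results.

| Work | Setting | Regret |
|---|---|---|
| Auer (2002); Chu et al. (2011) | Linear bandit, oblivious menus | $\tilde O(\sqrt{dT})$ |
| Jin (2026) | Linear bandit, adaptive menus of $K\le d$ arbitrary vectors | $\tilde O(K^{1/4}\sqrt{dT})$ |
| Guo et al. (2026) | Matching, welfare only, $K$ unknown vectors | $\tilde O(d\sqrt{MKT})$, $\Omega(\sqrt{dKT})$ |
| Jagadeesan et al. (2021) | Stability, no features | $\tilde O(N\sqrt{nT})$ |
| Jagadeesan et al. (2021) | Stability, linear preferences | $\tilde O(d\sqrt{NnT})$ |
| **Theorems 1 and 2** | Stability, linear, oblivious arrivals | $\tilde\Theta(\sqrt{dNMT})$ |
| **Corollary 1** | Stability, linear, adaptive arrivals, $M=1$, $d\le N\le d^{5/4}$ | $\tilde\Theta(N\sqrt T)$ |

*Table 1: Regret bounds up to logarithmic factors.*

**Matching Markets.** Liu et al. (2020) study bandit learning of stable matchings without transfers. Our model and loss are those of Jagadeesan et al. (2021), which Min et al. (2022) extend to Markov markets. Jagadeesan et al. derive transfers from the dual of an optimistic assignment problem. Our Lemma 2 extends their argument from the optimistic matching to an arbitrary one. Guo et al. (2026) maximize welfare with one ridge regression per agent. As in their analysis, we use the fact that each agent is matched at most once, both to turn optimism into an assignment problem and to sum the widths agent by agent.

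**Linear Bandits.** Confidence ellipsoids (Abbasi-Yadkori et al., 2011) allow adaptive menus and give $\tilde O(d\sqrt T)$. Splitting the data into layers to gain independence is due to Auer (2002) and Chu et al. (2011). In place of their elimination step, we maintain that each action's error is at most a fraction of its gap plus a tolerance. Invariants of this type appear in Agarwal et al. (2014).

**Adaptively Collected Data.** Jin (2026) obtains nearly minimax regret for adaptive menus of arbitrary vectors. Our adversary can only switch known arms on and off, as in sleeping bandits (Kleinberg et al., 2010). Khamaru et al. (2021) and Lattimore (2023) show that adaptive sampling can spoil estimation in a single direction. A regret bound like ours needs many arms to be hidden in succession while the learner chooses the samples. The mechanism we use is known in econometrics as attrition bias (Hausman and Wise, 1979); see also Chamberlain (2022) on feedback in panel data.

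## 3 Problem Setting

There are $N$ agents, divided into customers and providers. Agent $a$ has a known feature vector $x_a\in\mathbb R^d$ and an unknown preference vector $\theta_a\in\mathbb R^d$. Its utility for a partner $b$ on the other side is $u_a(b)=\theta_a^\top x_b$. Its utility for staying unmatched is $0$.

**Assumption 1.** $\|x_a\|\le1$ and $\|\theta_a\|\le 1$ for every agent $a$.

In round $t\in[T]$, where $T\ge2$, a set $\mathcal A_t$ of agents arrives. Its smaller side has at most $M$ agents. The platform chooses a matching $X_t$ on $\mathcal A_t$, possibly partial, and transfers $\tau$. Transfers sum to zero within each matched pair and vanish for unmatched agents.

For each agent $a$ matched to $b$, the platform observes $u_a(b)+\xi_{t,a,b}$. The noise array $\xi_t$ is drawn from a fixed law, independently of the past, and its entries are centered and 1-sub-Gaussian. The lower bounds use independent standard Gaussians.

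Arrivals are *oblivious* if the sets $\mathcal A_t$ are fixed before the first round. They are *adaptive* if $\mathcal A_t$ is a possibly random function of the history. An instance consists of the preference vectors together with an arrival rule, so the rule may depend on the preferences.

For a function $v$ on ordered pairs, write $v(X)=\sum_{(i,j)\in X}\big(v_i(j)+v_j(i)\big)$. Let $q_a$ be agent $a$'s utility plus its transfer. The *Subset Instability* in round $t$ is the largest total gain available to a coalition:

$$
\mathrm{SI}_t=\max_{S\subseteq\mathcal A_t}\Big\{\max_{X\text{ on }S}u(X)-\sum_{a\in S}q_a\Big\}.
$$

It is zero exactly when the outcome is stable. The regret is $R_T=\sum_t \mathrm{SI}_t$.

Let $\mathrm{OPT}_t=\max_X u(X)$ over matchings on $\mathcal A_t$, and let $g_t(X)=\mathrm{OPT}_t-u(X)$. Taking $S=\mathcal A_t$ gives

$$
\mathrm{SI}_t\ge g_t(X_t). \tag{1}
$$

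## 4 LayerMatch Algorithm

Fix $\delta\in(0,1)$ and set

$$
L=\lceil\log_2T\rceil,\qquad \varepsilon_\ell=M2^{-\ell},\qquad \rho=1+\sqrt{2\log(2LTN^2/\delta)}.
$$

The algorithm keeps $L$ layers of data and stores each round in exactly one of them.

> **Algorithm 1: LayerMatch.** In each round:
>
> 1. Observe $\mathcal A_t$. Compute the estimates $\hat u^\ell$ and widths $w^\ell$ in (2).
> 2. For $\ell=1,2,\dots$, compute $X^\ell\in\arg\max_X\,(\hat u^{\ell-1}+8w^\ell)(X)$. Stop when $w^\ell(X^\ell)>\varepsilon_\ell$ or $\ell=L$.
> 3. Play $X_t=X^\ell$, with the transfers (4) computed from $(\hat u^{\ell-1},w^{\ell-1})$.
> 4. Store the feedback in layer $\ell$ only.

Ties are broken by a fixed rule.

### 4.1 Constructing Confidence Intervals

Suppose layer $\ell\ge1$ holds pairs $(x,y)$ of partner features and feedback for agent $a$. Let $V_{a,\ell}=I+\sum xx^\top$ and $\hat\theta_{a,\ell}=V_{a,\ell}^{-1}\sum yx$. Define

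$$
\hat u^\ell_a(b)=\operatorname{clip}_{[-1,1]}\big(\hat\theta_{a,\ell}^\top x_b\big),\qquad w^\ell_a(b)=\rho\,\|x_b\|_{V_{a,\ell}^{-1}}. \tag{2}
$$

Set $\hat u^0\equiv0$ and $w^0\equiv1$. The decision to store a round in layer $\ell$ never reads the feedback in that layer. This is why $\rho$ needs no factor $\sqrt d$.

**Lemma 1.** *With oblivious arrivals, with probability at least $1-\delta$, we have $|\hat u_a^\ell(b)-u_a(b)|\le w_a^\ell(b)$ for all rounds, layers and pairs.*

### 4.2 Pricing an Arbitrary Matching

Given $(\hat u,w)$, let $\overline u=\hat u+w$ and $\underline u=\hat u-w$. Let $p$ solve

$$
\min\sum_{a\in\mathcal A_t}p_a\quad\text{s.t.}\quad p\ge0,\qquad p_i+p_j\ge\overline u_i(j)+\overline u_j(i)\ \text{ for all present pairs }(i,j). \tag{3}
$$

This is the dual of maximum weight bipartite matching, so its value is $\max_X\overline u(X)$. For each pair $(i,j)$ in the matching to be played, set

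$$
\tau_i=-\tau_j=\tfrac12\Big[\big(p_i-\underline u_i(j)\big)-\big(p_j-\underline u_j(i)\big)\Big]. \tag{4}
$$

**Lemma 2.** *Suppose $\underline u\le u\le\overline u$ on all present pairs. Then any matching $X_t$, played with the transfers (4), has $\mathrm{SI}_t\le\max_X\overline u(X)-\underline u(X_t)$.*

A round of LayerMatch therefore takes at most $L+1$ calls to the Hungarian algorithm.

## 5 Theoretical Results

All proofs are in the Appendix.

### 5.1 Regret Upper Bound

**Theorem 1.** *With oblivious arrivals, with probability at least $1-\delta$, LayerMatch satisfies*

$$
R_T\le 96\,\rho\sqrt{dNMT\,L\log(1+T)}+32M .
$$

*With $\delta=1/T$, its expected regret is $\tilde O(\sqrt{dNMT})$.*

The main step shows that whenever the loop moves past layer $\ell$,

$$
w^\ell(X)\le\tfrac14 g_t(X)+2\varepsilon_\ell\quad\text{for every matching }X. \tag{5}
$$

So one assignment problem certifies that every matching is either well estimated or far from optimal. In particular, the prices (3) built from layer $\ell$ sum to at most $\mathrm{OPT}_t+4\varepsilon_\ell$, even though many individual pairs may be poorly estimated.

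### 5.2 Regret Lower Bound

**Theorem 2.** *Let $d\ge16$, $N\ge2(d+M)$ and $T\ge Nd^2$. There are features and an oblivious arrival sequence, with at most $18M$ agents per round, such that every policy has $\mathbb E R_T\ge\frac1{100}\sqrt{dNMT}$ for some preferences.*

Since this instance has $n=O(M)$, the optimal rate can also be written as $\tilde\Theta(\sqrt{dNnT})$.

### 5.3 Regret Lower Bound for Adaptive Arrivals

**Theorem 3.** *Let $m\ge1$ be an integer and $\Lambda=\log(64md)$. Suppose that*

$$
\lfloor d/2\rfloor\ge 50\,m^3\Lambda\,(m+128\Lambda)\qquad\text{and}\qquad T\ge md^2 .
$$

*There is a market with one customer and at most $md/2$ providers, with fixed known features, and a distribution over instances with adaptive arrivals, under which every policy has*

$$
\mathbb E R_T\ \ge\ \mathbb E\sum_t g_t(X_t)\ \ge\ \tfrac1{200}\sqrt{mdT}.
$$

With one customer, the providers are the arms of a linear bandit, and staying unmatched is a zero arm. The theorem allows $m\asymp(d/\log d)^{1/4}$, which gives $\tilde\Omega(d^{5/8}\sqrt T)$. Hence no algorithm has regret $\sqrt{dT}$ times a polylogarithm of the horizon and the catalog size.

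The idea is as follows. The providers form about $d/2$ families, and each family has its own unknown intercept. Time is split into $m$ phases, and in each phase a family sends a new provider. One provider per phase is better than the rest by $\Delta$; call it the needle. There are more providers than dimensions, so the needles also shift every other utility by about $\Delta\sqrt{m/d}$. With oblivious arrivals, these shifts reveal later needles in advance.

Adaptive arrivals can erase this evidence. At each phase a family leaves with probability about $1/m$, depending on the error in its estimated intercept. That error is of order at least $\Delta/\sqrt m$, up to logarithms. Selection can therefore move the survivors' conditional mean by about $\Delta/m^{3/2}$, which cancels the shift when $m^4\lesssim d$. The next lemma makes the cancellation exact and keeps the departure rate itself uninformative.

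Let $\varphi(z;\mu,\lambda)$ be the Gaussian density with mean $\mu$ and variance $1/\lambda$.

**Lemma 3.** *Let $\lambda'=(1+1/m)\lambda$ and suppose $\lambda\eta^2\le\frac1{m(m+1)}$. Then*

$$
r(z)=e^{-1/m}\,\frac{\varphi(z;\mu,\lambda')}{\varphi(z;\mu+\eta,\lambda)}\in[0,1]\quad\text{for all }z.
$$

*If $Z\sim\mathcal N(\mu+\eta,1/\lambda)$ is kept with probability $r(Z)$, then it is kept with overall probability $e^{-1/m}$. Given that it is kept, $Z\sim\mathcal N(\mu,1/\lambda')$.*

Neither conclusion involves $\eta$. Applying Theorem 3 to many customers in turn gives the following.

**Corollary 1.** *Let $M=1$, let $d$ exceed an absolute constant, and let $N\ge d$ and $T\ge Nd^3$. The minimax expected regret with adaptive arrivals is*

$$
\Omega\Big(\sqrt{NT\,\min\{N,\ d^{5/4}/\log^{1/4}d\}}\Big)\qquad\text{and}\qquad O\big(N\sqrt{T\log(NT)}\big).
$$

*The upper bound does not use the features. For $N\le d^{5/4}$ the rate is $\tilde\Theta(N\sqrt T)$.*

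## 6 Conclusion

With oblivious arrivals, the minimax regret of learning stable matchings under linear preferences is $\tilde\Theta(\sqrt{dNMT})$, and it is attainable in polynomial time. With adaptive arrivals this rate is impossible, even when each departure reacts only to the feedback of the family that leaves.

Two questions about adaptive arrivals remain open. Our bounds match only up to $N\approx d^{5/4}$, and we do not know whether the exponent $5/8$ is optimal for larger polynomial catalogs. Also, our construction has one customer and many providers in each round. It does not decide whether adaptivity is costly when the two sides arrive in equal numbers.

# Appendix

## A Summary of Notation

| Notation | Description |
|---|---|
| $N,\ M,\ T,\ d$ | Agents, maximum pairs per round, rounds, dimension |
| $u,\ \hat u^\ell,\ w^\ell$ | True utilities, estimates and widths of layer $\ell$ |
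| $g_t(X)$ | Welfare gap of matching $X$ |
| $k,\ H,\ \Delta$ | Options per needle, rounds per needle, size of a needle |
| $m,\ \kappa_s$ | Number of phases, family holding the needle in phase $s$ |
| $\alpha_f,\ c_{f,s},\ \beta_{f,s}$ | Intercept, shift, and their sum |

## B Technical Lemmas

**Lemma 4** (Abbasi-Yadkori et al., 2011, Lemma 11). *Let $x_1,\dots,x_J\in\mathbb R^d$ have norm at most $1$, and let $V_j=I+\sum_{i<j}x_ix_i^\top$. Then $\sum_{j}\|x_j\|^2_{V_j^{-1}}\le2d\log(1+J/d)$.*

The next lemma is the standard argument of Auer et al. (2002).

**Lemma 5.** *A learner samples option $i\in[k]$ a total of $T_i$ times, where $\sum_iT_i\le H$, and receives Gaussian feedback with unit variance. Let $\mathbb P_0$ be the law of its history. Let $\mathbb P_i$ be the law when the mean of option $i$ is raised by $\Delta=\frac18\sqrt{k/H}$ and nothing else changes. Then*

$$
\frac1k\sum_i\mathbb E_i[T_i]\le H\Big(\frac1k+\frac1{16}\Big).
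$$

*Proof.* The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)=\Delta^2\mathbb E_0[T_i]/2$. By Pinsker's inequality, $\mathbb E_i[T_i]\le\mathbb E_0[T_i]+\frac{H\Delta}2\sqrt{\mathbb E_0[T_i]}$. By Jensen's inequality, the average over $i$ is at most $\frac Hk+\frac{H\Delta}{2}\sqrt{H/k}=\frac Hk+\frac H{16}$. ∎

## C Missing Technical Proofs

### C.1 Proof of Lemma 1

Draw $L$ independent copies $\xi^1_t,\dots,\xi^L_t$ of each noise array, and let a round stored in layer $\ell$ use $\xi^\ell_t$. The layer is chosen before the noise is seen, so the law of the process is unchanged.

Fix $\ell\ge1$. The first $\ell$ iterations of Step 2 read only $\hat u^0,\dots,\hat u^{\ell-1}$ and $w^1,\dots,w^\ell$. They determine whether the round is stored in a layer at most $\ell$, and if so, in which layer and with which matching. A round stored in a higher layer leaves layers $1,\dots,\ell$ unchanged. Transfers do not affect the feedback, and the arrivals are fixed. By induction on $t$, the contents of the layers below $\ell$, and the rounds and matchings stored in layer $\ell$, are functions of $\xi^1,\dots,\xi^{\ell-1}$.

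Condition on these copies, and fix a round and a pair $(a,b)$. Write $V=V_{a,\ell}$. The stored features $z_1,z_2,\dots$ are now fixed, and their noises $\zeta_1,\zeta_2,\dots$ are independent, centered and 1-sub-Gaussian. We have

$$
x_b^\top(\hat\theta_{a,\ell}-\theta_a)=\sum_j(x_b^\top V^{-1}z_j)\,\zeta_j-x_b^\top V^{-1}\theta_a .
$$

The last term is at most $\|x_b\|_{V^{-1}}$ in absolute value, because $V\succeq I$. The squared coefficients in the sum add up to at most $\|x_b\|_{V^{-1}}^2$. So the sum exceeds $(\rho-1)\|x_b\|_{V^{-1}}$ in absolute value with probability at most $\delta/(LTN^2)$.

A union bound covers all rounds, layers and pairs. Clipping cannot increase the error, and the claim for layer $0$ holds because $|u_a(b)|\le1$. ∎

### C.2 Proof of Lemma 2

For $(i,j)\in X_t$, let $\sigma_{ij}=p_i+p_j-\underline u_i(j)-\underline u_j(i)$, which is nonnegative by (3). By (4),

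$$
p_i-q_i\le p_i-\underline u_i(j)-\tau_i=\sigma_{ij}/2,
$$

and the same holds for $j$. An unmatched agent has $p_a-q_a=p_a\ge0$.

For any coalition $S$ and matching $X$ on $S$, feasibility in (3) gives $u(X)\le\sum_{a\in S}p_a$. Hence

$$
\mathrm{SI}_t\le\sum_a(p_a-q_a)^+\le\sum_{(i,j)\in X_t}\sigma_{ij}+\sum_{a\text{ unmatched}}p_a=\sum_ap_a-\underline u(X_t).
$$

Finally, $\sum_ap_a=\max_X\overline u(X)$. ∎

### C.3 Proof of Theorem 1

Work on the event of Lemma 1. Fix a round and drop the index $t$.

**Step 1: the invariant.** Inequality (5) holds for $\ell=0$, since $w^0(X)\le2M=2\varepsilon_0$. Suppose it holds for $\ell-1$. Since $2\varepsilon_{\ell-1}=4\varepsilon_\ell$, every matching satisfies

$$
\mathrm{OPT}-\tfrac54g(X)-4\varepsilon_\ell\ \le\ \hat u^{\ell-1}(X)\ \le\ \mathrm{OPT}-\tfrac34g(X)+4\varepsilon_\ell .
$$

By definition, $(\hat u^{\ell-1}+8w^\ell)(X)\le(\hat u^{\ell-1}+8w^\ell)(X^\ell)$. Apply the lower estimate to $X$ and the upper estimate to $X^\ell$:

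$$
8w^\ell(X)+\tfrac34g(X^\ell)\le\tfrac54g(X)+8w^\ell(X^\ell)+8\varepsilon_\ell\quad\text{for all }X. \tag{6}
$$

If the loop continues, then $w^\ell(X^\ell)\le\varepsilon_\ell$. So (6) gives $w^\ell(X)\le\frac5{32}g(X)+2\varepsilon_\ell$, which implies (5).

**Step 2: the loss in one round.** Suppose the loop stops at $\ell$. Taking $X$ optimal in (6) gives

$$
\tfrac34g(X^\ell)\le8w^\ell(X^\ell)+8\varepsilon_\ell .
$$

The transfers use layer $\ell-1$, for which (5) holds. Therefore

$$
\overline u(X)\le u(X)+2w^{\ell-1}(X)\le\mathrm{OPT}+8\varepsilon_\ell\quad\text{for all }X,
$$

$$
\underline u(X^\ell)\ge u(X^\ell)-2w^{\ell-1}(X^\ell)\ge\mathrm{OPT}-\tfrac32g(X^\ell)-8\varepsilon_\ell .
$$

By Lemma 2,

$$
\mathrm{SI}\le\tfrac32g(X^\ell)+16\varepsilon_\ell\le16w^\ell(X^\ell)+32\varepsilon_\ell .
$$

Either $\varepsilon_\ell<w^\ell(X^\ell)$, or $\ell=L$ and $\varepsilon_\ell\le M/T$. In both cases, $\mathrm{SI}\le48\,w^\ell(X^\ell)+32M/T$.

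**Step 3: summing.** Let $\ell_t$ be the layer of round $t$, and let $T_{a,\ell}$ be the final number of observations of agent $a$ in layer $\ell$. Then $\sum_{a,\ell}T_{a,\ell}\le2MT$. An agent is matched at most once per round, so each of its matrices is updated one vector at a time. Lemma 4 and Cauchy–Schwarz give

$$
\sum_tw^{\ell_t}(X_t)\le\rho\sum_{a,\ell}\sqrt{2d\,T_{a,\ell}\log(1+T)}\le2\rho\sqrt{dNMT\,L\log(1+T)} .
$$

This proves the high-probability bound.

On every outcome, $|\hat u|\le1$ and $w\le\rho$. So $\sum_ap_a\le2M(1+\rho)$ and $\sum_a|\tau_a|\le4M(1+\rho)$, which gives $\mathrm{SI}_t=O(\rho M)$. With $\delta=1/T$, the failure event adds $O(\rho M)$ to the expected regret. ∎

### C.4 Proof of Theorem 2

**The market.** Let $k=\min\{d,16M\}\ge16$. Split the coordinates into $\lfloor d/k\rfloor$ blocks of size $k$, leaving any others unused. For each coordinate $j$ in a block, create $\lceil M/k\rceil$ providers with feature $e_j$. This uses at most $d+M\le N/2$ providers. Create $\lfloor N/(2M)\rfloor$ groups of $M$ customers. Any other agents never arrive.

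There are $Q=\lfloor N/(2M)\rfloor\lfloor d/k\rfloor$ pairs of a group and a block, and $kQ\ge dN/(8M)$. Each pair gets an epoch of $H=\lfloor T/Q\rfloor\ge d$ rounds. During it, exactly the customers of the group and the providers of the block arrive. These are $M$ customers and between $M$ and $17M$ providers. Nobody arrives in the leftover rounds.

Providers have zero preference vectors. Independently for each customer and block, one uniformly random coordinate of the block has value $\Delta=\frac18\sqrt{k/H}$. All other coordinates are zero. Then $\|\theta_a\|^2\le d/(64H)\le1$.

**The optimum.** Let each present customer point to a uniformly random provider of its preferred coordinate. These choices are independent and uniform over at least $M$ providers. The expected number of distinct choices is at least $M-\binom M2/M\ge M/2$. Thus $\mathbb E\,\mathrm{OPT}_t\ge\Delta M/2$.

**The policy.** Fix a customer and an epoch, and condition on all the other random choices of coordinates. By Lemma 5, the customer is matched to its preferred coordinate in at most $H/8$ rounds of the epoch, in expectation. By (1),

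$$
\mathbb ER_T\ge\tfrac38\Delta MHQ=\tfrac3{64}MQ\sqrt{kH}\ge\tfrac3{64}M\sqrt{kQT/2}\ge\tfrac3{256}\sqrt{dNMT}.
$$

Some fixed preferences do at least as badly as this average. ∎

### C.5 Proof of Lemma 3

Put $y=z-\mu$. The ratio of the two densities is

$$
\sqrt{1+1/m}\;\exp\Big(\frac\lambda2\big(\eta^2-2y\eta-y^2/m\big)\Big).
$$

The exponent is largest at $y=-m\eta$, where it equals $\lambda(m+1)\eta^2/2\le1/(2m)$. The prefactor is at most $e^{1/(2m)}$. Hence $r\le1$.

The joint density of $Z=z$ and being kept is $e^{-1/m}\varphi(z;\mu,\lambda')$. Both remaining claims follow. ∎

### C.6 Proof of Theorem 3

Set

$$
k=\lfloor d/2\rfloor,\qquad H=\lfloor T/m\rfloor,\qquad \Delta=\tfrac18\sqrt{k/H},\qquad B=m+128\Lambda,
$$

$$
\gamma=\frac{\Delta}{5m\sqrt B},\qquad \lambda_0=\frac{128\Lambda}{\Delta^2},\qquad h=\frac m{\Delta^2}=\frac{64mH}k .
$$

The hypotheses say that $k\ge50m^3\Lambda B$ and $H\ge d^2$. Note that $\gamma\le\Delta/8$. There are $m$ phases of $H$ rounds, after which no provider arrives.

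**Step 1: features and preferences.** For each family $f\in[k]$ and phase $s\in[m]$, provider $(f,s)$ has a zero preference vector and the feature

$$
x_{f,s}=\tfrac1{\sqrt2}\,(e_f,\ z_{f,s})\in\mathbb R^{2k},\qquad z_{f,s}\in\{\pm k^{-1/2}\}^k .
$$

Pad with a zero if $d$ is odd. For intercepts $\alpha\in\mathbb R^k$ and needles $\kappa\in[k]^m$, the customer's preference vector is

$$
\theta=\sqrt2\,\Big(\alpha,\ \Delta\sum_{s}z_{\kappa_s,s}\Big).
$$

Then

$$
\theta^\top x_{f,s}=\beta_{f,s}+\Delta\,\mathbf 1\{f=\kappa_s\},\qquad \beta_{f,s}=\alpha_f+c_{f,s}, \tag{7}
$$

where

$$
c_{f,s}=\Delta\sum_{s':\,(\kappa_{s'},s')\ne(f,s)}z_{f,s}^\top z_{\kappa_{s'},s'} .
$$

Call $\beta_{f,s}$ the *level* of the provider. Call $\kappa$ *quiet* if $|c_{f,s}|\le\gamma$ for all $f,s$.

Draw all signs in the vectors $z_{f,s}$ independently and uniformly. For fixed $\kappa$ and given $z_{f,s}$, the shift $c_{f,s}$ is a sum of at most $mk$ independent terms $\pm\Delta/k$. By Hoeffding's inequality,

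$$
\mathbb P(|c_{f,s}|>\gamma)\le2\exp\Big(-\frac{k}{50m^3B}\Big)\le2e^{-\Lambda}.
$$

Since $2mke^{-\Lambda}\le1/64$, some choice of signs makes at least a $63/64$ fraction of all $\kappa$ quiet. Fix that choice. The features are now deterministic.

Draw $\kappa$ uniformly, and independently draw $\alpha\sim\mathcal N(0,I/\lambda_0)$. We have $\mathbb P(\|\alpha\|_\infty>\Delta/8)\le2ke^{-\Lambda}\le1/64$.

Let $G$ be the event that $\kappa$ is quiet and $\|\alpha\|_\infty\le\Delta/8$. On $G$, all levels satisfy $|\beta_{f,s}|\le\Delta/4$. Also, using $k\ge50m$,

$$
\|\theta\|^2=2\|\alpha\|^2+2\Delta\sum_s(\Delta+c_{\kappa_s,s})\le\Big(\frac k{32}+4m\Big)\Delta^2\le k\Delta^2\le1 .
$$

**Step 2: the arrival rule.** Let $\kappa$ be quiet and let $\alpha$ be arbitrary. Each family has a state $(\mu_f,\lambda_f)$, initially $(0,\lambda_0)$. Put $c_{f,0}=0$.

(a) At the start of phase $s$, consider each family that has not retired. If its providers have been matched more than $h$ times in total, it retires. Otherwise it stays with probability $r(\beta_{f,s})$, using an independent coin. Here $r$ is the function of Lemma 3 with

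$$
\mu=\mu_f,\qquad\lambda=\lambda_f,\qquad\eta=c_{f,s}-c_{f,s-1}.
$$

A family that does not stay retires for good. If it stays, $\lambda_f$ is multiplied by $1+1/m$, and provider $(f,s)$ is present throughout the phase.

(b) When the customer is matched with $(f,s)$ and gives feedback $y$, update

$$
(\mu_f,\lambda_f)\leftarrow\Big(\frac{\lambda_f\mu_f+y-\Delta\mathbf 1\{f=\kappa_s\}}{\lambda_f+1},\ \lambda_f+1\Big).
$$

We check that Lemma 3 applies in (a). At that point the family has been matched at most $h$ times, so

$$
\lambda_f\le(1+1/m)^m(\lambda_0+h)\le eB/\Delta^2 .
$$

Since $|\eta|\le2\gamma$,

$$
\lambda_f\eta^2\le\frac{4e}{25m^2}\le\frac1{2m^2}\le\frac1{m(m+1)} .
$$

Call the resulting interaction the *real process*. If $\kappa$ is not quiet, no provider arrives.

**Step 3: an equivalent process without shifts.** For every $\kappa$, define an *ideal process* with the same states, the same updates and the same cap $h$. It differs in two ways.

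- In (a), a family within the cap stays with probability $e^{-1/m}$, independently of everything else.
- After (a), the level of each present provider is drawn afresh from $\mathcal N(\mu_f,1/\lambda_f)$, independently across families. During the phase, its feedback is this level, plus $\Delta\mathbf 1\{f=\kappa_s\}$, plus standard Gaussian noise.

*Claim. For each quiet $\kappa$, the observed history has the same law in the ideal process as in the real process with $\alpha$ drawn from its Gaussian prior.*

To prove this, put $\beta_{f,0}=\alpha_f$. We show by induction that the following holds in the real process, conditionally on the history: the $\alpha_f$ are independent, and the current level of each unretired family has law $\mathcal N(\mu_f,1/\lambda_f)$.

This is true initially. For fixed $\kappa$, the states and match counts are functions of the history. The policy's choices and retirements due to the cap therefore carry no further information about $\alpha$. Each feedback value, and each random decision to stay or retire, has a likelihood involving at most one $\alpha_f$. So conditional independence is preserved.

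It remains to track the levels. By (7), rule (b) is the conjugate Gaussian update. At the start of phase $s$, the new level is $\beta_{f,s}=\beta_{f,s-1}+\eta$, which has law $\mathcal N(\mu_f+\eta,1/\lambda_f)$. By Lemma 3, the family stays with conditional probability $e^{-1/m}$. Given that it stays, its level is Gaussian with mean $\mu_f$ and the updated precision. This completes the induction.

Thus, given the history before a phase, the set of present providers and their levels have the same joint law in both processes. Given those levels, the phase runs identically. The claim follows by induction on the phases.

**Step 4: the needles are rarely found.** Let $Z_s\in[0,H]$ be the number of rounds in phase $s$ in which the needle $(\kappa_s,s)$ is present but not matched. It is a function of $\kappa$ and the history.

Consider the ideal process with $\kappa$ uniform, and draw all the coins of (a) in advance. A family is present in phase $s$ if its first $s$ coins succeed and it is within the cap. The coins all succeed with probability at least $1/e$. There are at most $mH$ matches in total, so at most $k/64$ families ever exceed the cap. The expected number of present providers is therefore at least $k/e-k/64\ge k/3$.

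In the ideal process, $\kappa_s$ is not used before the first feedback of phase $s$. It is independent of the earlier history, of the set of present providers, and of their levels. So the needle is present with probability at least $1/3$. Conditioning on the same three objects, Lemma 5 bounds its expected number of matches by $H(1/k+1/16)$. Since $k\ge48$,

$$
\mathbb E_{\rm ideal}[Z_s]\ge H\Big(\frac13-\frac1k-\frac1{16}\Big)\ge\frac H4 .
$$

Restricting to quiet $\kappa$ loses at most $H/64$. The claim then transfers the bound to the real process. Restricting further to $\|\alpha\|_\infty\le\Delta/8$ loses at most another $H/64$. Hence

$$
\mathbb E_{\rm real}[Z_s\mathbf 1_G]\ge H/5 .
$$

**Step 5: the regret.** On $G$, a present needle has utility at least $3\Delta/4$. Every other choice, including staying unmatched, has utility at most $\Delta/4$. So each round counted by $Z_s$ has $g_t(X_t)\ge\Delta/2$.

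Define the distribution over instances as follows. On $G$, use $\theta$ and the arrival rule above. Off $G$, use $\theta=0$ and no providers. Every such instance satisfies Assumption 1. Since $H\ge T/(2m)$ and $k\ge d/3$,

$$
\mathbb E\sum_tg_t(X_t)\ge\frac{mH\Delta}{10}=\frac{m\sqrt{kH}}{80}\ge\frac1{80}\sqrt{\frac{mdT}6}\ge\frac{\sqrt{mdT}}{200}.
$$

Inequality (1) completes the proof. ∎

### C.7 Proof of Corollary 1

**Lower bound.** Take

$$
m=\min\Big\{\lfloor N/d\rfloor,\ \big\lfloor\tfrac15(d/\log d)^{1/4}\big\rfloor\Big\}.
$$

For large $d$, we have $m\ge1$ and $\Lambda\le2\log d$. Then $50m^3\Lambda(m+128\Lambda)\le0.16\,d+o(d)\le\lfloor d/2\rfloor$, so Theorem 3 applies.

Use its providers, of which there are at most $md/2\le N/2$, and $\lfloor N/2\rfloor$ customers. The customers arrive one at a time, each for $T'=\lfloor T/\lfloor N/2\rfloor\rfloor$ consecutive rounds. Note that $T'\ge T/N\ge md^2$.

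Give each customer an independent instance from Theorem 3, with the arrival rule started afresh. Earlier customers then supply only independent randomness to the policy. The expected regret is at least

$$
\lfloor N/2\rfloor\,\frac{\sqrt{mdT'}}{200}=\Omega\big(\sqrt{mdNT}\big),
$$

which is the stated bound.

**Upper bound.** We use the feature-free optimistic algorithm of Jagadeesan et al. (2021), and include its short analysis to record the dependence on $M$. Take $\delta=1/T$.

Let $T_{ab}$ count the matches of $a$ with $b$ so far. Let $\hat u_a(b)$ be the clipped empirical mean, or $0$ if $T_{ab}=0$. Let $w_a(b)=\rho/\sqrt{\max\{1,T_{ab}\}}$. The Azuma–Hoeffding inequality and a union bound over pairs and counts show that all these intervals are valid with probability at least $1-\delta$, under any arrival rule.

Play a maximizer of $\overline u$ with the transfers (4). By Lemma 2, $\mathrm{SI}_t\le2w(X_t)$. In terms of the final counts,

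$$
R_T\le6\rho\sum_{a,b}\sqrt{T_{ab}}\le6\rho N\sqrt{2MT}.
$$

As in C.3, the failure event adds $O(\rho M)$ to the expectation. Setting $M=1$ gives the result. ∎
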